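# Stable Explanation at Every Input: Global Top-k Certificates and Their Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Certificates for top-$k$ explanations are issued one input at a time, and they are vacuous where many feature scores nearly tie. We show that one certificate can cover the whole input space. Given any $\beta$-Lipschitz saliency map on $n\ge 2k$ features, we select exactly $k$ features so that *every* two inputs within distance
$$r\asymp\frac{\alpha\,\varepsilon^2\sqrt k}{\beta\log(n/k)}$$
share at least $(1-\varepsilon)k$ of them. This holds for every value of the random seed, which may be public. At each input, with probability $1-e^{-\Omega(\varepsilon k)}$, no omitted feature outscores a selected one by more than $\alpha$.

For small $\varepsilon$, we prove that no method improves this radius by more than a factor $O(\sqrt{\log(1/\varepsilon)})$. The exponent of the failure probability is optimal up to a logarithm. If no failures are allowed, an arbitrarily small perturbation can reduce the overlap to chance. The construction uses a hierarchy of spherical cubes, and the converse uses Gromov's waist inequality.

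## 1 Introduction

A saliency map usually reaches its reader as a short list of features. Small input perturbations can rewrite this list without changing the prediction [2, 3]. Chen et al. [1] therefore study the stability of the top-$k$ set itself. They seek a guarantee against all attacks, which would end the arms race between attackers and defenders. Their method, R2ET, enlarges score gaps and reduces curvature, and it certifies a radius equal to a gap divided by a curvature bound.

That radius depends on the input, and it shrinks to zero near a change of ranking. An attacker who submits both inputs can start there. We ask whether an informative explanation can be certified at all inputs at once. A class label cannot be, because a locally constant label on a connected space is constant. A set of $k$ features, however, can change a few elements at a time.

**Challenges.** First, there is a topological obstruction: an explainer that is faithful everywhere can be forced down to chance-level overlap (Prop. 5.1). Second, random score offsets protect only pairs of inputs chosen independently of the seed. Third, the attacker can spread one budget over many features and can promote any of the $n-k$ omitted ones.

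**Contributions.** We construct a selection rule whose stability holds at every input, with no abstention and no assumption on gaps or data (Theorem 4.3). The topological obstruction is absorbed by an exponentially small probability of unfaithfulness. The rule needs no training and leaves predictions unchanged. We then prove a converse for arbitrary explainers (Theorem 5.2).

**Results.**

- *i)* The optimal global radius has order $\alpha\varepsilon^2\sqrt k/(\beta\log(n/k))$, up to a factor $\sqrt{\log(1/\varepsilon)}$.
- *ii)* A variant running in $O(n\log n)$ time achieves $\varepsilon^{5/2}$ in place of $\varepsilon^2$. For fixed small $\varepsilon$, it has the optimal order in all other parameters.
- *iii)* A global certificate has an unavoidable side effect. On a quadratic model, it makes typical explanations collapse at about $1/\varepsilon$ times the optimal radius, where the plain top-$k$ rule is still accurate.

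## 2 Related Work

**Certified explanations.** Levine et al. [4] certify top-$k$ overlap from gaps in a smoothed saliency map. Other certificates use curvature [1], bound propagation [5, 7], or smoothing with abstention [6]. All depend on the input being certified. Globally robust classifiers [8] obtain a guarantee at all inputs by abstaining near decision boundaries.

**Stable selection.** The closest guarantee for all pairs is the inflated top-$k$ of Liang et al. [9]. It enlarges its output, and returns all $n$ features when all scores tie. Correlated rounding [10, 11] returns exactly $k$ items, but bounds the expected change for a pair fixed before the seed is drawn. Work on deterministic rounding [12] bounds the number of distinct outputs near a point, whereas we bound their Hamming diameter. We know of no earlier faithful rule that returns exactly $k$ features and certifies high overlap at every input.

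**Borrowed tools.** Our rounding of one block adapts the spherical cubes of Kindler et al. [13], using correlated sampling by exponential clocks [14, 15]. Exponential score noise and distance to instability come from differential privacy [16, 17]. The hierarchy is analysed by a Peierls-type counting argument. The converse uses theorems of Gromov [18, 19], Kirszbraun [20] and Nelson [21], stated in Appendix A.6.

## 3 Preliminaries

**Saliency map explanations.** A model on $\mathbb R^n$ has a saliency map $\mathcal I(x)\in\mathbb R^n$, such as the gradient of a fixed class score or its entrywise absolute value. As in [1], the gap between two features is $h(x,i,j)=\mathcal I_i(x)-\mathcal I_j(x)$. Norms are Euclidean, and we assume
$$\|\mathcal I(x)-\mathcal I(x')\|\le\beta\|x-x'\|\qquad\text{for all }x,x'.$$

Throughout, $n\ge2k$ and $L=\log(n/k)$. The letters $c,C$ denote positive absolute constants that may vary between occurrences. The set $\mathrm{Top}_k(y)$ contains the indices of the $k$ largest entries of $y$, with ties favouring smaller indices. The sum of these entries is $t_k(y)$. An *explainer* is a measurable map $S$ from inputs to $k$-subsets of $[n]$.

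**Threat model.** The attacker knows the model, the explainer and its seed, and chooses both $x$ and $x'$. The attacker in [1] must also preserve the predicted class. Applying our rule to the saliency map of each class covers that setting. Our converse also holds there, since its hard model can be given a constant prediction.

## 4 Global Explanation Robustness via Rounding

We state the guarantee in Sec. 4.1 and give the construction in Sec. 4.2. Proofs are in Appendix A.

### 4.1 Global stability and faithfulness

**Definition 4.1 (Global stability).** An explainer is *$(r,\varepsilon)$-globally stable* if $|S(x)\setminus S(x')|\le\varepsilon k$ whenever $\|x-x'\|\le r$. In the terminology of [1], every such pair has P@$k\ge1-\varepsilon$.

A constant explainer is stable, so we also require agreement with the scores.

**Definition 4.2 (Faithfulness).** An explainer is *$\alpha$-faithful at $x$* if $h(x,i,j)\ge-\alpha$ for all $i\in S(x)$ and $j\notin S(x)$. It is *weakly $\alpha$-faithful at $x$* if
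$$\sum_{i\in S(x)}\mathcal I_i(x)\ge t_k(\mathcal I(x))-\alpha k .$$

The first condition implies the second. Our construction satisfies the first, and our converse assumes only the second.

**Theorem 4.3 (Global certificate).** Let $C/k\le\varepsilon\le1$ and $\alpha,\beta>0$. There is a randomized rule that maps score vectors to $k$-sets and depends only on $n,k,\varepsilon,\alpha$. Applied to any $\beta$-Lipschitz saliency map, it gives an explainer $S$ with two properties.

1. For every seed, $S$ is $(r,\varepsilon)$-globally stable with $r=c\,\alpha\varepsilon^2\sqrt k/(\beta L)$.
2. For every fixed $x$, $S$ is $\alpha$-faithful at $x$ with probability at least $1-3e^{-c\varepsilon k}$ over the seed.

The same holds with $\varepsilon^{5/2}$ in place of $\varepsilon^2$ for a rule that uses $O(n\log n)$ arithmetic operations.

By averaging, every data distribution has a seed for which the resulting deterministic explainer is faithful on a $1-3e^{-c\varepsilon k}$ fraction of the data.

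### 4.2 The selection rule

**Step 1: sparsify.** The seed contains independent standard exponential variables $E_1,\dots,E_n$. Put $L'=\log(10n/k)$ and $\lambda=(2+30L')/\alpha$. Given scores $g$, let
$$u_i=\lambda g_i+30\min(E_i,L'),\qquad w_i=(u_i-\tau)_+ .$$
Here $\tau$ is the mean of the entries of $u$ ranked $\lfloor3k/2\rfloor+1,\dots,2k$ from the top.

**Proposition 4.4.** Let $k\ge5$. For every seed, $w$ has at most $2k$ nonzero entries, and $g\mapsto w$ is $4\lambda$-Lipschitz. For each fixed $g$, with probability at least $1-2e^{-ck}$, at least $k$ entries of $w$ are at least $3$.

**Step 2: round in blocks.** For an integer $z\ge0$ and $y\in\mathbb R$, define
$$\varphi_z(y)=\cos\Big(\frac\pi2\min\{1,\,|(y-2)_+-z|\}\Big).$$
Then $\sum_z\varphi_z(y)^2=1$. For a block $B\subseteq[n]$, give each $z\in\mathbb Z_{\ge0}^B$ an independent standard exponential clock $E_z$. The *winner* of the block at $w$ is the vector $z$ that maximizes
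$$\Psi_z(w)/E_z,\qquad\Psi_z(w)=\prod_{i\in B}\varphi_{z_i}(w_i)^2,$$
with ties broken lexicographically. The winner satisfies $|z_i-(w_i-2)_+|<1$ for all $i\in B$.

A change of winner can alter many coordinates at once. As it approaches such a change, a block therefore hands its features, one at a time, to smaller blocks.

Fix an integer $1\le s\le k$, and choose $b=2^J$ with $k\le sb<2k$. Take $s$ complete binary trees of height $J$. Assign each feature independently to one of the $sb$ leaves, uniformly at random. A node $v$ with $b_v$ leaves below it owns the block $B_v$ of features assigned to those leaves, and it has its own clocks.

Let $d_v(w)$ be the distance in $\mathbb R^{B_v}$ from $w$ to the set where $v$ has a different winner. Put
$$\theta=10^{-7},\qquad K_v=b_v^{3/2}/\theta,\qquad\chi(y)=\min\{1,(y-1)_+\},\qquad c_{v,i}(w)=\sum_{l\in B_v,\ l\le i}\chi(w_l).$$
Node $v$ *claims* the feature $i\in B_v$ at $w$ if $c_{v,i}(w)\le K_vd_v(w)$. Define $Q_i(w)$ as coordinate $i$ of the winner of the highest node that claims $i$. If no node claims $i$, use its leaf. For every $w\in\mathbb R^n$,
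$$Q_i(w)\in\mathbb Z_{\ge0},\qquad|Q_i(w)-(w_i-2)_+|<1.\tag{1}$$

**Proposition 4.5.** Put $R_0=\sqrt k/b$ and $r_0=sR_0/k$. Fix $w^\circ\ge0$ with at most $2k$ nonzero entries. With probability at least $1-e^{-s}$, the following holds simultaneously for all $w,w'$ within distance $2R_0$ of $w^\circ$. If $\|w-w'\|\le r_0$, then $Q(w)$ and $Q(w')$ differ in at most $C_1s$ coordinates, where $C_1$ is an absolute constant.

**Step 3: fade out.** The rounding is still unstable in some regions. Near them, we move gradually to a default explanation.

**Proposition 4.6.** Let $Q:\mathbb R^n\to\mathbb R^n$ be any map, let $D\ge0$ be $1$-Lipschitz, and let $r,R>0$. Suppose that $Q(w)$ and $Q(w')$ differ in at most $m$ coordinates whenever $D(w)>0$ and $\|w-w'\|\le r$. Define $\widehat S(w)$ by setting the first $\lceil k(1-D(w)/R)_+\rceil$ entries of $Q(w)$ to $+\infty$ and applying $\mathrm{Top}_k$. Then
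$$|\widehat S(w)\setminus\widehat S(w')|\le m+kr/R+1\qquad\text{whenever }\|w-w'\|\le r .$$
Moreover, $\widehat S(w)=\mathrm{Top}_k(Q(w))$ whenever $D(w)\ge R$.

**Intuition for the exponent.** Take $s\asymp\varepsilon k$. A root block holds about $1/\varepsilon$ relevant features. Joint rounding gives it a margin of order $\sqrt\varepsilon$, while coordinatewise rounding gives only order $\varepsilon$. Reaching $s$ block boundaries thus costs about $\sqrt{s\varepsilon}=\varepsilon\sqrt k$. The fade-out replaces $k$ features over this distance, or $\varepsilon k$ features over distance $\varepsilon^2\sqrt k$.

**Connection to R2ET.** R2ET has a gap regularizer and a Hessian regularizer. Theorem 4.3 shows that a global Hessian bound alone suffices for a certificate, once a ranking slack $\alpha$ is allowed.

**Connection to smoothing.** Let $f$ be any measurable model with values in $[0,1]$, and let $G$ be standard Gaussian. The second derivative of $\mathbb Ef(x+\sigma G)$ in a unit direction $e$ is $\sigma^{-2}\mathbb E[f(x+\sigma G)(\langle e,G\rangle^2-1)]$. Hence the theorem applies to the population SmoothGrad map [22] of every such model, with $\beta=\sigma^{-2}$.

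## 5 Analyses of faithfulness and optimality

The hard model is $f(x)=\beta\|x\|^2/2$, whose saliency map is $\mathcal I(x)=\beta x$.

**Faithfulness must sometimes fail.** Two independent uniform $k$-sets have expected P@$k$ equal to $k/n$. An explainer that is always faithful cannot guarantee more.

**Proposition 5.1.** Let $\mathcal I(x)=\beta x$, and suppose that $S$ is weakly $\alpha$-faithful at every input for some $\alpha<\infty$. For every $r>0$, there are $x,x'$ with $\|x-x'\|\le r$ and $|S(x)\cap S(x')|\le k^2/n$.

**The price of a global certificate.** The next theorem assumes nothing about how the explainer is built.

**Theorem 5.2.** There are absolute constants $\varepsilon_0,C_2,C>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, with $\varepsilon k$ a positive integer. Let $\alpha,\beta>0$ and $\mathcal I(x)=\beta x$, and put
$$R=C_2\,\frac{\alpha\,\varepsilon\sqrt{k\log(1/\varepsilon)}}{\beta L}.$$
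There is a centred isotropic Gaussian input $X$ for which every $(r,\varepsilon)$-globally stable explainer $S$ satisfies the following.

- **(a) Radius.** If $S$ is weakly $\alpha$-faithful at $X$ with probability at least $0.1$, then $r\le C\varepsilon R$.
- **(b) Collapse.** If $r\ge\varepsilon^2R$, then with probability at least $0.96$ there is $x'$ with $\|x'-X\|\le R$ and $\sum_{i\in S(x')}\mathcal I_i(X)\le\frac12t_k(\mathcal I(X))$.
- **(c) Failure probability.** If $r\ge\varepsilon^2R$, then $S$ fails to be weakly $\alpha$-faithful at $X$ with probability at least $\exp(-C\varepsilon k\log(L/\varepsilon))$.

**Corollary 5.3.** Let $r^*$ be the supremum of the radii $r$ with the following property: every $\beta$-Lipschitz saliency map has a randomized explainer that is $(r,\varepsilon)$-globally stable for every seed and $\alpha$-faithful at each input with probability at least $1/2$. For $C/k\le\varepsilon\le\varepsilon_0/2$,
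$$c\,\frac{\alpha\varepsilon^2\sqrt k}{\beta\log(n/k)}\ \le\ r^*\ \le\ C\,\frac{\alpha\varepsilon^2\sqrt k}{\beta\log(n/k)}\sqrt{\log\frac1\varepsilon}.$$

The lower bound is Theorem 4.3. For the upper bound, round $\varepsilon k$ up to an integer, fix a seed that is faithful on at least half of the Gaussian inputs, and apply Theorem 5.2(a).

*Comments:*

(*i*) The converse covers retraining. The top-$k$ gradient of any retrained model is an explainer, so it obeys (a) if it stays weakly faithful to the original scores.

(*ii*) The collapse in (b) is caused by the certificate. Under the same perturbation, the plain top-$k$ rule loses at most $2\beta R\sqrt k=O(\varepsilon\sqrt{\log(1/\varepsilon)})\,\alpha k$ in total score.

(*iii*) The converse does not depend on inputs far from the data. Suppose that $S$ is stable only at points within distance $r/\varepsilon$ of a set $A$. Apply Prop. 4.6 with $Q=\mathbf 1_S$, $R=r/\varepsilon$ and $D=(r/\varepsilon-\operatorname{dist}(\cdot,A))_+$. The result is $(r,4\varepsilon)$-globally stable and agrees with $S$ on $A$.

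(*iv*) Part (a) also holds for a probability-valued model with a constant prediction. Flatten each term $x_i^2/2$ outside a large interval without increasing its curvature, so that fewer than 1% of inputs are affected. Then scale the model down and add $3/4$. Scaling $\alpha$ and $\beta$ together leaves the bound unchanged, and the proof tolerates the extra 1%.

## 6 Conclusion

A top-$k$ explanation can be certified against every attack at every input while remaining faithful with overwhelming probability. We determined the optimal radius up to a factor $\sqrt{\log(1/\varepsilon)}$, and closing this gap remains open. We do not know whether the $\varepsilon^2$ rate is attainable in polynomial time. The absolute constants are far from practical, and we report no experiments.

## A Proofs

Appendices A.1–A.4 analyse the construction. Appendices A.5–A.7 prove the converses.

### A.1 Sparsification

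*Proof of Proposition 4.4.* The threshold $\tau$ is at least the $2k$-th largest entry of $u$, so $w$ has at most $2k$ nonzero entries. Sorting is $1$-Lipschitz, and $\tau$ averages at least $k/2$ sorted entries. Hence $|\tau-\tau'|\le\sqrt{2/k}\,\|u-u'\|$. The vector $w-w'$ has at most $4k$ nonzero entries, so
$$\|w-w'\|\le\|u-u'\|+\sqrt{4k}\,|\tau-\tau'|\le4\lambda\|g-g'\|.$$

Now fix $g$. Put $\tilde u_i=\lambda g_i+30E_i$ and $m=\lfloor3k/2\rfloor\ge1.4k$. Condition on which $m$ entries of $\tilde u$ are largest and on the values of all the others. Let $t$ be the largest of those other values.

The top $m$ entries are then independent. By memorylessness, each exceeds $t+3$ with probability at least $e^{-0.1}>0.9$. By a Chernoff bound, at least $1.2k$ of them do so, except with probability $e^{-ck}$.

The number of indices with $E_i>L'$ is binomial with mean $k/10$. It is at most $0.2k$, except with probability $e^{-ck}$. On both events, at least $k$ indices satisfy $u_i=\tilde u_i\ge t+3$. Since $u\le\tilde u$ entrywise, $\tau\le t$, and these indices have $w_i\ge3$. ∎

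### A.2 Rounding one block

**Lemma A.1.** Let $w^\circ\in\mathbb R^B$ have $N$ nonzero entries. The winner of $B$ is constant on the closed ball of radius $t$ about $w^\circ$ with probability at least $1-26t\sqrt{N+1}$.

*Proof.* Put $\zeta=t\sqrt{N+1}$. We may assume $\zeta<1/26$, so $t<1$. Let $\overline\Psi_z$ and $\underline\Psi_z$ be the supremum and infimum of $\Psi_z$ on the ball.

A candidate $z$ wins throughout the ball if $\underline\Psi_z/E_z>\overline\Psi_{z'}/E_{z'}$ for all $z'\ne z$. This has probability $\underline\Psi_z/(\underline\Psi_z+\sum_{z'\ne z}\overline\Psi_{z'})$. These events are disjoint, so
$$\Pr(\text{the winner is constant})\ge\sum_z\underline\Psi_z\Big/\sum_z\overline\Psi_z.\tag{2}$$

A coordinate with $w_i^\circ=0$ contributes the factor $\mathbf 1[z_i=0]$ throughout the ball, so it can be ignored. Put $\kappa=\pi/2$ and $\eta=\sqrt{N+1}/t$. Then $\eta t^2=\zeta$ and $(N+1)/\eta=\zeta$. Each $\varphi_z$ is $\kappa$-Lipschitz, so Cauchy–Schwarz gives
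$$\varphi_z(y)^2\le\big(\varphi_z(y')+\kappa|y-y'|\big)^2\le\big(\varphi_z(y')^2+\kappa^2/\eta\big)\,e^{\eta(y-y')^2}.\tag{3}$$

In each remaining coordinate, at most four values of $z_i$ have positive weight somewhere on the ball. Multiplying (3) over the coordinates and summing over $z$ gives
$$\sum_z\overline\Psi_z\le e^{\zeta}(1+4\kappa^2/\eta)^N\le e^{11\zeta}.$$

Applied in the other direction, (3) shows that on the ball
$$\varphi_z(w_i)^2\ge e^{-\eta(w_i-w_i^\circ)^2}\big(\varphi_z(w_i^\circ)^2-e\kappa^2/\eta\big)_+ .$$
At most two values of $z$ have $\varphi_z(w_i^\circ)>0$, and $2e\kappa^2<14$. Hence
$$\sum_z\underline\Psi_z\ge e^{-\zeta}(1-14/\eta)^N\ge1-15\zeta.$$
The ratio in (2) is therefore at least $1-26\zeta$. ∎

### A.3 The hierarchy

*Proof of Proposition 4.5.* Let $W$ be the support of $w^\circ$. For each node $v$, put
$$n_v=|W\cap B_v|,\qquad o_v=n_v/b_v,\qquad\rho_v=\theta/\sqrt{b_v}.$$
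Call $v$ *weak* if its winner is not constant on the closed ball of radius $\rho_v(1+o_v)$ about $w^\circ$. Given the assignment of features to leaves, these events are independent. By Lemma A.1, each has probability at most
$$26\theta(1+o_v)^{3/2}\le390\,\theta\,e^{o_v/10}.$$

**A uniform bound on weak nodes.** Call a set of nodes *rooted* if it contains all ancestors of its members. We claim that, with probability at least $1-e^{-s}$, every rooted set $T$ satisfies
$$Y_T:=\sum_{v\in T}\Big(\frac{o_v}{10}+8\cdot\mathbf 1[v\text{ is weak}]\Big)\le4|T|+2s.\tag{4}$$

Fix $T$. Since $390\,\theta e^8\le1$, averaging over the clocks gives
$$\mathbb Ee^{Y_T}\le2^{|T|}\,\mathbb E\exp\Big(\frac15\sum_{v\in T}o_v\Big).$$
Write $\sum_{v\in T}o_v=\sum_{i\in W}\xi_i$, where $\xi_i=\sum_{v\in T:\,i\in B_v}1/b_v$. The $\xi_i$ are independent, lie in $[0,2]$, and have mean $|T|/(sb)\le|T|/k$. On $[0,2]$ we have $e^{\xi/5}\le1+\xi/4$. As $|W|\le2k$,
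$$\mathbb Ee^{Y_T}\le2^{|T|}e^{|T|/2}\le e^{2|T|}.$$
So (4) fails for $T$ with probability at most $e^{-2|T|-2s}$.

In one binary tree, the sum of $e^{-2|T|}$ over rooted sets is at most $2$. This follows by induction on the height, because $1+4e^{-2}\le2$. Over the forest the sum is at most $2^s$. A union bound proves the claim.

The rest of the proof is deterministic. Assume (4), and fix $w,w'$ as in the statement.

**Few nodes matter.** Call $v$ *moved* if the restriction of $w-w^\circ$ or of $w'-w^\circ$ to $B_v$ has norm greater than $\rho_v$. The blocks at each height partition $[n]$. The number of moved nodes is therefore at most
$$\sum_{j=0}^J\frac{2(2R_0)^2\,2^j}{\theta^2}\le\frac{16R_0^2b}{\theta^2}\le\frac{16s}{\theta^2}.$$

Call a node *solid* if it is neither weak nor moved. A solid node $v$ has the same winner at $w$ and $w'$. It also claims all of $B_v$ at both points. Indeed, its entries outside $W$ are at most $\rho_v\le1$, so $c_{v,i}\le n_v$. Moreover $d_v\ge\rho_vo_v$, so $K_vd_v\ge n_v$.

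Let $T$ consist of the nodes that are not solid and have no solid ancestor. This set is rooted, and all but $16s/\theta^2$ of its members are weak. By (4),
$$\frac1{10}\sum_{v\in T}o_v+4|T|\le2s+\frac{128s}{\theta^2}.\tag{5}$$

**Counting changed coordinates.** Suppose $Q_i(w)\ne Q_i(w')$. By (1), $w_i>2$ or $w_i'>2$. By symmetry, it suffices to bound the number of changed coordinates with $w_i>2$. Call a coordinate with $w_i>2$ *live*.

First consider live coordinates whose leaf is in $T$. At most $\sum_{v\in T}o_v$ of them lie in $W$, since $o_v=n_v$ at a leaf. At most $R_0^2\le s$ lie outside $W$, since $\|w-w^\circ\|\le2R_0$. By (5), their number is $O(s)$.

For any other coordinate $i$, the path from the root to its leaf has a first solid node, and all nodes above that one lie in $T$. The solid node claims $i$ at both points and gives it the same value. So $Q_i$ can change only if some $v\in T$ with $i\in B_v$ does one of the following:

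- it claims $i$ at exactly one of $w,w'$;
- it claims $i$ at both points, with different winners.

Put $\Delta_v=\|(w-w')_{B_v}\|$ and $e_v=\sum_{l\in B_v}|\chi(w_l)-\chi(w'_l)|$. If the winners of $v$ differ, then $d_v(w)$ and $d_v(w')$ are both at most $\Delta_v$. If they agree, these two numbers are distances to the same set. In either case $|d_v(w)-d_v(w')|\le\Delta_v$. Each of the two alternatives therefore implies
$$|c_{v,i}(w)-K_vd_v(w)|\le K_v\Delta_v+e_v .$$
A live coordinate has $\chi(w_i)=1$, so the values $c_{v,i}(w)$ of distinct live coordinates differ by at least $1$. Thus $v$ accounts for at most $1+2K_v\Delta_v+2e_v$ changed live coordinates.

It remains to sum over $T$. By (5), $|T|=O(s)$. There are at most $2k/2^j$ nodes at height $j$, and $br_0\sqrt k=s$. Cauchy–Schwarz at each height gives
$$\sum_vK_v\Delta_v\le\sum_{j=0}^J\frac{2^{3j/2}}\theta\sqrt{\frac{2k}{2^j}}\;r_0\le\frac{2\sqrt2\,s}\theta .$$

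Finally, $\chi(w_l)\ne\chi(w'_l)$ requires $\max(w_l,w'_l)>1$. This holds for at most $2k+8R_0^2\le10k$ indices. Each height therefore contributes at most $r_0\sqrt{10k}$ to $\sum_ve_v$. There are $J+1\le b$ heights, so $\sum_ve_v\le\sqrt{10}\,s$. The total number of changed coordinates is $O(s)$. ∎

### A.4 The fade-out and the global certificate

*Proof of Proposition 4.6.* Changing one entry of a vector preserves the order of the other entries, so it replaces at most one element of $\mathrm{Top}_k$. If $D(w)=D(w')=0$, both outputs equal $[k]$. Otherwise $Q(w)$ and $Q(w')$ differ in at most $m$ entries, and the numbers of overwritten entries differ by at most $kr/R+1$. This gives the bound. If $D(w)\ge R$, no entry is overwritten. ∎

*Proof of Theorem 4.3.* We may assume $C_1\ge1$. Take $s=\lfloor\varepsilon k/(C_1+2)\rfloor$. If the constant $C$ in the theorem is large enough, then $k\ge5$ and $s\ge c\varepsilon k\ge1$.

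Let $Z$ be the set of $w$ for which some $w'$ within distance $r_0$ changes more than $C_1s$ coordinates of $Q$. Put $D(w)=\min\{R_0,\operatorname{dist}(w,Z)\}$. The rule computes $w$ by Step 1 and outputs the set $\widehat S(w)$ of Prop. 4.6, with radii $r_0$ and $R_0$.

*Stability.* For every seed, $\|w-w'\|\le r_0$ implies that at most $C_1s+s+1\le\varepsilon k$ features are replaced. By Prop. 4.4, this covers all pairs of inputs within distance $r_0/(4\lambda\beta)$. Since $r_0\ge s^2/(2k^{3/2})$ and $\lambda\le CL/\alpha$, this radius is at least $c\alpha\varepsilon^2\sqrt k/(\beta L)$.

*Faithfulness.* Fix $x$, put $g=\mathcal I(x)$, and let $w$ be the output of Step 1. Step 2 uses independent randomness. So the events of Props. 4.4 and 4.5, with $w^\circ=w$, both hold with probability at least $1-2e^{-ck}-e^{-s}$.

On these events, no point within distance $R_0$ of $w$ lies in $Z$, because $r_0\le R_0$. Hence $D(w)=R_0$, and the output is $\mathrm{Top}_k(Q(w))$.

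At least $k$ entries of $w$ are at least $3$, and by (1) they have $Q_i\ge1$. Every selected $i$ therefore has $Q_i\ge1$, which forces $w_i=u_i-\tau>2$. For an omitted $j$, (1) gives
$$u_j-\tau-2\le(w_j-2)_+<Q_j+1\le Q_i+1<u_i-\tau .$$
Thus $u_j-u_i<2$, and so $\lambda(g_j-g_i)<2+30L'=\lambda\alpha$.

*The fast rule.* Replace Step 2 by $Q_i(w)=\lceil(w_i-2)_+-U_i\rceil$, with independent $U_i$ uniform on $(0,1)$. This map satisfies (1). Let $d_i(w)$ be the distance from $w_i$ to $2+U_i+\mathbb Z_{\ge0}$, and put
$$D_0(w)=\min_{|A|=s}\Big(\sum_{i\in A}d_i(w)^2\Big)^{1/2}.$$
The function $D_0$ is $1$-Lipschitz and can be computed by sorting. If $\|w-w'\|<D_0(w)$, then fewer than $s$ coordinates of $Q$ change.

Put $\eta=s/(32k)$, and fix $w^\circ\ge0$ with at most $2k$ nonzero entries. Each nonzero entry has $d_i\le\eta$ with probability at most $2\eta$, independently, and each zero entry has $d_i>2$. The number of indices with $d_i\le\eta$ has mean at most $s/8$. It is below $s/2$, except with probability $(e/4)^{s/2}$. In that case
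$$D_0(w^\circ)\ge\eta\sqrt{s/2}=:2R_1 .$$

Put $r_1=sR_1/k\le R_1$, and apply Prop. 4.6 with radii $r_1,R_1$ and $D=(D_0-r_1)_+$. Then $D(w^\circ)\ge R_1$ on the event above. At most $2s+1\le\varepsilon k$ features change within distance $r_1\ge cs^{5/2}/k^2$. The arguments for stability and faithfulness now apply unchanged. ∎

### A.5 Faithfulness at every input

*Proof of Proposition 5.1.* Replacing $\alpha$ by $\alpha/\beta$, assume $\beta=1$. Let $V$ be uniform on the ball of radius $r/2$, and put $p(y)=\mathbb E\,\mathbf 1_{S(y+V)}$. This map is continuous, and its entries sum to $k$. Weak faithfulness and the $\sqrt k$-Lipschitz property of $t_k$ give
$$\langle p(y),y\rangle\ge t_k(y)-\alpha k-r\sqrt k .$$

On the hyperplane $H=\{y:\sum_iy_i=0\}$, the function $t_k$ is continuous, positively homogeneous, and positive away from $0$. So the field $p(y)-(k/n)\mathbf 1$, which takes values in $H$, points strictly outward on a large sphere of $H$. By Brouwer's theorem, it vanishes at some $y$.

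For independent copies $V,V'$, we then have
$$\mathbb E\,|S(y+V)\cap S(y+V')|=\|p(y)\|^2=k^2/n .$$
Some realization gives the required pair. ∎

### A.6 A consequence of the waist inequality

Write $G_q$ for a standard Gaussian vector in $\mathbb R^q$, and $\gamma$ for the law of $G_n$. We use the following published results.

- **Gaussian waist** ([18]; [19, Theorem 1.1]). Let $1\le q\le n$. Every continuous map $\mathbb R^n\to\mathbb R^q$ has a fibre $F$ such that $\Pr(\operatorname{dist}(G_n,F)\le t)\ge\Pr(\|G_q\|\le t)$ for all $t>0$.
- **Lipschitz extension** [20]. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
- **Hypercontractivity** [21]. Let $\rho,\sigma\in(0,1)$ with $\rho^2+\sigma^2=1$, and let $\mu_z=N(\rho z,\sigma^2I)$. For measurable $U$ and $Z\sim\gamma$,
$$\mathbb E\,\mu_Z(U)^2\le\gamma(U)^{2/(1+\rho^2)}\le\gamma(U)^{1+\sigma^2/2}.$$

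We also use two standard facts. A $\Lambda$-Lipschitz function of $G_n$ deviates from its mean by $t$ in a given direction with probability at most $e^{-t^2/(2\Lambda^2)}$. The expected maximum of $N\ge2$ centred Gaussians of variance at most one is at most $\sqrt{2\log N}$, and it is at least $c\sqrt{\log N}$ for independent standard ones.

**Lemma A.2.** Let $s\ge1$ be an integer with $q:=217s\le n$. Suppose that $|S(x)\setminus S(x')|\le s$ whenever $\|x-x'\|\le r$. For a $k$-set $A$, put $F_A=\{y:|S(y)\setminus A|\le108s\}$. If $Y$ is Gaussian with any mean and covariance $\sigma^2I$, then some $k$-set $A$ satisfies
$$\Pr(\operatorname{dist}(Y,F_A)<t)\ge\Pr(\sigma\|G_q\|<t)\qquad\text{for all }t>0 .$$

*Proof.* Subdividing a segment gives
$$|S(x)\setminus S(x')|\le s\lceil\|x-x'\|/r\rceil .\tag{6}$$
Let $\mathcal N$ be a maximal set of points at pairwise distance at least $r$. For distinct $x,x'\in\mathcal N$, (6) gives
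$$\|\mathbf 1_{S(x)}-\mathbf 1_{S(x')}\|^2\le4s\|x-x'\|^2/r^2 .$$
Extend $\mathbf 1_S$ from $\mathcal N$ to a $(2\sqrt s/r)$-Lipschitz map $P:\mathbb R^n\to\mathbb R^n$. Every $y$ is within distance $r$ of $\mathcal N$, so
$$\|P(y)-\mathbf 1_{S(y)}\|^2\le(2\sqrt s+\sqrt{2s})^2\le12s .$$

Put $\Phi_i=\min\{1,(3P_i-1)_+\}$. At most $108s$ coordinates of $P(y)$ differ from those of $\mathbf 1_{S(y)}$ by more than $1/3$. In all other coordinates, $\Phi(y)$ equals $\mathbf 1_{S(y)}$. Thus the continuous map $\Phi$ takes values in the union $K$ of the $108s$-dimensional faces of $[0,1]^n$.

Differences of points of $K$ lie in finitely many linear subspaces of dimension at most $216s+1\le q$. A generic linear map $\Pi:\mathbb R^n\to\mathbb R^q$ is therefore injective on $K$. Apply the waist inequality to $\Pi\circ\Phi$, after translating and scaling the domain. The resulting fibre is nonempty, and it is a fibre of $\Phi$.

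Choose $y_0$ in this fibre and put $A=S(y_0)$. For any $y$ in the fibre, $\mathbf 1_{S(y)}$ and $\mathbf 1_A$ differ in at most $216s$ coordinates, so $y\in F_A$. The version with strict inequalities follows by approaching $t$ from below. ∎

### A.7 Proof of Theorem 5.2

**Normalization.** Choose $k$ disjoint groups of $\lfloor n/k\rfloor$ coordinates and take the maximum of each. This gives $\mathbb E\,t_k(G_n)\ge7ak$, where $a=c_0\sqrt L$ for an absolute constant $c_0\in(0,1]$.

We take $X=(\alpha/(\beta a))G_n$. After rescaling inputs and scores, we may assume
$$X\sim\gamma,\qquad\mathcal I(x)=x,\qquad\beta=1,\qquad\alpha=a .$$
Since $t_k$ is $\sqrt k$-Lipschitz,
$$\Pr(t_k(X)<6ak)\le e^{-a^2k/2}.\tag{7}$$

For $1\le j\le n$, let $M_j(y)$ be the sum of the $\lfloor j\rfloor$ largest values of $|y_i|$. Maximizing over subsets and signs gives
$$\mathbb EM_j(X)\le j\sqrt{2\log(2en/j)}.$$
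Since $L\ge\log2$, there is an absolute $\delta\in(0,1)$ such that $\mathbb EM_{\delta k}(X)\le ak/200$ whenever $\delta k\ge1$. Put
$$s=\varepsilon k,\quad\ell=109s,\quad q=217s,\quad\sigma^2=\frac{4800\,\varepsilon\log(1/\varepsilon)}{a^2},\quad R=10\sigma\sqrt q .$$
This is the radius $R$ of the theorem for a suitable absolute $C_2$.

Recall that $k\ge1/\varepsilon$. For a small enough absolute $\varepsilon_0$, we have
$$\sigma<1,\qquad3\ell\le\delta k,\qquad q\le n,\qquad\sigma\,\mathbb EM_k(X)\le ak/200,\qquad e^{-a^2k/2}\le0.01 .$$

**Proof of (b).** Write $X=\rho Z+\sigma G$, where $Z,G\sim\gamma$ are independent and $\rho=\sqrt{1-\sigma^2}$. For each $z$, let $A_z$ be the first $k$-set that satisfies the inequality of Lemma A.2 for $\mu_z$ at both $t=r$ and $t=R$. This choice is measurable in $z$.

Call $z$ *aligned* if $\langle\mathbf 1_T,\rho z\rangle\ge2ak$ for every $T\subseteq A_z$ of size $k-\ell$. We first show that aligned points are rare. For each $T\subseteq[n]$ of size $k-\ell$, define
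$$U_T=\{y:T\subseteq S(y),\ \langle\mathbf 1_T,y\rangle\ge ak\}.$$
A Gaussian tail bound and a count of the subsets of $S(y)$ give
$$\gamma(U_T)\le e^{-a^2k/2},\qquad\sum_T\gamma(U_T)\le\binom k\ell\le\varepsilon^{-\ell}.$$
Since $\sigma^2a^2k=4800s\log(1/\varepsilon)$, hypercontractivity yields
$$\mathbb E\sum_T\mu_Z(U_T)^2\le\varepsilon^{-\ell}e^{-\sigma^2a^2k/4}=\varepsilon^{1091s}.\tag{8}$$

Now fix $z$. A point $y$ at distance less than $r$ from $F_{A_z}$ satisfies $|S(y)\setminus A_z|\le\ell$. Since $r\ge\varepsilon^2R$, such points have $\mu_z$-measure at least
$$\Pr(\|G_q\|<10\varepsilon^2\sqrt q)\ge\Pr(|G_1|<10\varepsilon^2)^q\ge\varepsilon^{2q}.$$
For each such $y$, the set $S(y)$ contains one of the $\binom k\ell$ subsets of $A_z$ of size $k-\ell$. So one of these subsets $T$ satisfies
$$\mu_z\{y:T\subseteq S(y)\}\ge\varepsilon^{2q+\ell}=\varepsilon^{543s}.$$
If $z$ is aligned, then also
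$$\mu_z\{y:\langle\mathbf 1_T,y\rangle<ak\}\le e^{-a^2k/(2\sigma^2)}\le\varepsilon^{2400s}.$$
Every aligned $z$ thus has $\mu_z(U_T)\ge\varepsilon^{543s}/2$ for some $T$. Comparing with (8) gives
$$\Pr(Z\text{ is aligned})\le4\varepsilon^{5s}\le0.01 .$$

Each of the following four events has probability at least $0.99$:

1. $Z$ is not aligned.
2. Some $x'\in F_{A_Z}$ satisfies $\|x'-X\|<R$. This follows from Lemma A.2 and $\Pr(\|G_q\|\ge10\sqrt q)\le0.01$.
3. $\sigma M_k(G)+M_{\delta k}(X)\le ak$. This follows from Markov's inequality.
4. $t_k(X)\ge6ak$. This follows from (7).

Suppose all four hold. By the first, some $T\subseteq A_Z$ of size $k-\ell$ has $\langle\mathbf 1_T,\rho Z\rangle<2ak$. Moreover, $|S(x')\triangle T|\le216s+\ell\le\delta k$. Hence
$$\langle\mathbf 1_{S(x')},X\rangle\le\langle\mathbf 1_T,\rho Z\rangle+\sigma M_k(G)+M_{\delta k}(X)<3ak\le\tfrac12t_k(X).\tag{9}$$
This proves (b).

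**Proof of (a).** If $r<\varepsilon^2R$, there is nothing to prove. Otherwise, since $0.96+0.1>1$, there is an outcome at which the four events hold and $S$ is weakly faithful at $X$. At this outcome, $\langle\mathbf 1_{S(X)},X\rangle\ge5ak$. By (9),
$$\sum_{i\in S(X)\triangle S(x')}|X_i|>2ak>M_{\delta k}(X).$$
So $|S(X)\triangle S(x')|>\delta k$, and (6) gives $\delta k/2<s(1+R/r)$. Since $s\le\delta k/4$, we conclude that $r<4\varepsilon R/\delta$.

**Proof of (c).** Apply Lemma A.2 to $X$ itself, and let $A$ be the resulting set. We have $r\ge10\varepsilon^2\sigma\sqrt q$ and $\sigma^2\ge\varepsilon/L$. Hence
$$\Pr(|S(X)\setminus A|\le\ell)\ge\Pr(\|G_q\|<r)\ge(\varepsilon^2\sigma)^q\ge(\varepsilon/L)^{3q}.$$

Let $\psi(x)$ be the maximum of $\langle\mathbf 1_B,x\rangle$ over the $k$-sets $B$ with $|B\setminus A|\le\ell$. This function is $\sqrt k$-Lipschitz, and $\mathbb E\psi(X)\le\mathbb EM_{2\ell}(X)\le ak$. So $\Pr(\psi(X)>2ak)\le e^{-a^2k/2}$.

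Weak faithfulness fails whenever $|S(X)\setminus A|\le\ell$, $\psi(X)\le2ak$ and $t_k(X)\ge6ak$. By (7), it fails with probability at least
$$(\varepsilon/L)^{3q}-2e^{-a^2k/2}.$$
For a small enough absolute $\varepsilon_0$, and uniformly in $L\ge\log2$, we have
$$3q\log(L/\varepsilon)=651\,\varepsilon k\log(L/\varepsilon)\le a^2k/4,\qquad e^{-a^2k/4}\le1/4 .$$
The failure probability is then at least $\frac12(\varepsilon/L)^{651\varepsilon k}$, which proves (c). ∎
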